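# A Short Proof of the Tight Performance Bounds on Greedy Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that actions in a Markov decision problem with discount $\gamma$ are chosen greedily from a value function that misses the Bellman equation by at most $\varepsilon$. Williams and Baird (1993) showed that the return lost is at most $2\gamma\varepsilon/(1-\gamma)$ for a value function on states, and at most $2\varepsilon/(1-\gamma)$ for one on state-action pairs. They also showed that both bounds are halved for optimistic value functions, and that all four are attained. This paper proves these statements directly from the definition of the return. One telescoping sum gives the state-action bounds, and the state bounds follow by substitution. No contraction property, fixed point, or existence theorem for optimal policies is used.

## 1 Introduction

This paper asks how little is needed to prove the main results of Williams and Baird (1993), their Theorems 3.2 and 4.1. These bound the loss of a greedy policy in terms of the *Bellman residual* of the value function that defines it. The original proof develops a contraction argument twice, once for states and once for state-action pairs. In the state case it then needs a further argument to gain a factor of $\gamma$.

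Two shorter routes are known. For state value functions there is the textbook contraction proof (Puterman, 1994, Theorem 6.3.1; Bertsekas, 2018, Section 2.2), which is brief once the basic theory of dynamic programming is in place. For state-action value functions there is the telescoping proof of Xie and Jiang (2020), who credit some of its ideas to Munos (2007). Theirs is the closest work to this paper. Telescoping a value function along a trajectory is an older idea, used by Sutton (1988), Ng, Harada, and Russell (1999), and Kakade and Langford (2002). Lemma 3.1 below is an instance of that standard identity.

The simplification comes from three choices. First, we telescope $\max_a Q(x,a)$, which is the same function for every policy, so no policy-specific backup operators appear. Second, we deduce the state theorem from the state-action theorem, and the extra factor of $\gamma$ comes out of the substitution. This is why state-action value functions are treated first. Third, we show tightness with the zero value function, whose residual can be read off from the rewards.

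## 2 Markov Decision Problem and Discounted Return

Let $X$ and $A$ be finite sets of states and actions, and let $0\le\gamma<1$. A *policy* $\sigma$ chooses each action $a_t$ as a function of the history $x_0,a_0,\dots,x_t$. A *stationary* policy is a map from $X$ to $A$. Given the history and $a_t$, the reward $r_t$ has mean $R(x_t,a_t)$, and the next state is $y$ with probability $p^{a_t}_{x_ty}$.

Write $E^\sigma_x$ for expectation when $\sigma$ is followed from $x_0=x$. The *return* of $\sigma$ and the *optimal return* are

$$V^\sigma(x)=\sum_{t=0}^\infty\gamma^tE^\sigma_x\{r_t\},\qquad V^*(x)=\sup_\sigma V^\sigma(x).$$

The series converges absolutely because $R$ is bounded. Inequalities between functions are pointwise, and $\|\cdot\|$ is the maximum norm.

## 3 Results For State-Action Value Functions

### 3.1 Backup Operator, Greedy Policies, and Bellman Residual

For a real-valued function $Q$ on $X\times A$, put

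$$V_Q(x)=\max_aQ(x,a),\qquad BQ(x,a)=R(x,a)+\gamma\sum_yp^a_{xy}V_Q(y).$$

A stationary policy $\pi$ is *greedy* for $Q$ if $Q(x,\pi(x))=V_Q(x)$ for all $x$. Ties may be broken in any way. The *Bellman residual* of $Q$ is $BQ-Q$.

### 3.2 Derivation of Performance Bounds

**Lemma 3.1** *For every $Q$, policy $\sigma$, and state $x$,*

$$V^\sigma(x)-V_Q(x)=\sum_{t=0}^\infty\gamma^tE^\sigma_x\{BQ(x_t,a_t)-V_Q(x_t)\}.\tag{1}$$

*Proof.* Let $u_t=\gamma^tE^\sigma_x\{V_Q(x_t)\}$. Since $BQ(x_t,a_t)$ is the conditional mean of $r_t+\gamma V_Q(x_{t+1})$, term $t$ of the series equals $\gamma^tE^\sigma_x\{r_t\}+u_{t+1}-u_t$. Now sum, using $u_0=V_Q(x)$ and $u_t\to0$. □

**Theorem 3.1** (Williams & Baird, Theorem 4.1) *If $\pi$ is greedy for $Q$ and $\varepsilon=\|BQ-Q\|$, then*

$$V^*-V^\pi\le\frac{2\varepsilon}{1-\gamma}.$$

*If also $V^*\le V_Q$, then*

$$V^*-V^\pi\le\frac{\varepsilon}{1-\gamma}.$$

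*For every $\gamma$, each bound is attained in an example with $\varepsilon=1$.*

*Proof.* The number $BQ(y,a)$ is within $\varepsilon$ of $Q(y,a)$, which is at most $V_Q(y)$ and equals it when $a=\pi(y)$. So each expectation in (1) is at most $\varepsilon$ for every $\sigma$, and at least $-\varepsilon$ for $\sigma=\pi$. Summing over $t$ and taking the supremum over $\sigma$ gives

$$V^*-V_Q\le\frac{\varepsilon}{1-\gamma},\qquad V_Q-V^\pi\le\frac{\varepsilon}{1-\gamma}.\tag{2}$$

The first bound is the sum of these inequalities. When $V^*\le V_Q$, the right-hand one alone gives the second bound.

For equality, let $c$ be $1$ or $0$, take $X=A=\{-1,c\}$, and let action $a$ always lead to state $a$. Set $R(x,a)=a$ and $Q=0$. The residual is $R$, so $\varepsilon=1$, and the policy $\pi\equiv-1$ is greedy. It earns $-1$ at every step, where the best policy earns $c$, so $V^*-V^\pi=(1+c)/(1-\gamma)$. Taking $c=1$ attains the first bound. Taking $c=0$ gives $V^*=0=V_Q$ and attains the second. □

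The hypothesis $V^*\le V_Q$ can be replaced by a condition on the sign of the residual.

**Corollary 3.1** *The second bound of Theorem 3.1 holds, and is tight, under the hypothesis $BQ\le Q$.*

*Proof.* Every term of (1) is then nonpositive, so $V^*\le V_Q$. The example with $c=0$ satisfies $BQ\le Q$. □

## 4 Results For State Value Functions

### 4.1 Backup Operator, Greedy Policies, and Bellman Residual

For a real-valued function $V$ on $X$, define its *one-step lookahead* by

$$Q(x,a)=R(x,a)+\gamma\sum_yp^a_{xy}V(y).\tag{3}$$

Throughout this section $Q$ denotes this function. In this notation, the usual definitions say that the *backup* $BV$ is $V_Q$, and that a policy is *greedy* for $V$ when it is greedy for $Q$. The *Bellman residual* of $V$ is $BV-V$.

### 4.2 Derivation of Performance Bounds

**Theorem 4.1** (Williams & Baird, Theorem 3.2) *If $\pi$ is greedy for $V$ and $\varepsilon=\|BV-V\|$, then*

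$$V^*-V^\pi\le\frac{2\gamma\varepsilon}{1-\gamma}.$$

*If also $V^*\le V$, then*

$$V^*-V^\pi\le\frac{\gamma\varepsilon}{1-\gamma}.$$

*For every $\gamma$, each bound is attained in an example with $\varepsilon=1$.*

*Proof.* Subtracting (3) from the definition of $BQ$ gives

$$BQ(x,a)-Q(x,a)=\gamma\sum_yp^a_{xy}\,[BV(y)-V(y)].\tag{4}$$

Hence $\|BQ-Q\|\le\gamma\varepsilon$, and Theorem 3.1 gives the first bound.

Now suppose $V^*\le V$. Whatever a policy does after its first step, its return from the state $y$ then reached is at most $V^*(y)\le V(y)$. A policy that starts at $x$ with action $a$ therefore has return at most $Q(x,a)$. Thus $V^*\le V_Q$, and Theorem 3.1 gives the second bound.

For equality, keep the two-state environment above, but set $R(x,a)=x$ and $V=0$. Then $BV(x)=x$, so $\varepsilon=1$, and $\pi\equiv-1$ is again greedy. It now loses $1+c$ at every step except the first, so $V^*-V^\pi=(1+c)\gamma/(1-\gamma)$. Taking $c=1$ attains the first bound. Taking $c=0$ gives $V^*\le0=V$ and attains the second. □

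**Corollary 4.1** *The second bound of Theorem 4.1 holds, and is tight, under the hypothesis $BV\le V$.*

*Proof.* By (4), $BQ\le Q$ and $\|BQ-Q\|\le\gamma\varepsilon$, so Corollary 3.1 applies. The example with $c=0$ satisfies $BV\le V$. □

## 5 Discussion

The earlier short proofs are best compared with this one by counting everything needed to get from the definition of the return to the full statements.

The contraction proof notes that, for $U=V^*$ and for $U=V^\pi$,

$$\|U-BV\|\le\gamma\|U-V\|\le\gamma\|U-BV\|+\gamma\varepsilon,$$

and then rearranges and adds. This line rests on four prior results: $V^*$ is fixed by $B$, $V^\pi$ is fixed by the backup operator of $\pi$, and each of these operators is a contraction. The optimistic bound also uses monotonicity of $B$, and the same method for state-action value functions needs counterparts of the four results. Here the three-sentence proof of Lemma 3.1 takes the place of that theory. All that remains of it is the first-step observation used for the optimistic part of Theorem 4.1. In particular, we do not assume that a greedy policy for an exact solution of the Bellman equation is optimal. That fact comes out as the case $\varepsilon=0$.

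Xie and Jiang (2020, Lemma 1 and Theorem 2) also avoid contraction. They telescope $Q(x,\sigma(x))$, which gives each policy its own initial value and its own backup operator. Greediness is then used to compare the initial values, and again to compare the backups with $BQ$. Telescoping $V_Q$ removes both policy-dependent objects and leaves one comparison. Nothing is lost: bounding the terms of (1) by the residual itself, in place of $\pm\varepsilon$, recovers their finer bound in terms of average residuals.

For the first inequality of Theorem 3.1 taken alone, this is only a modest shortening of their argument. The larger saving is in the full result, since their theorem does not treat state value functions, the optimistic bounds, or tightness. Equation (4) shows that the state bounds, despite their smaller constants, are special cases of the state-action bounds, so the single estimate (2) yields all four. We do not know of an earlier proof arranged in this way, but the steps are elementary and we claim no priority for any one of them.

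This route also avoids a slip in the original proof of the state-action theorem, which asserts that $\max_aQ^\pi(x,a)=V^\pi(x)$ when $\pi$ is greedy for $Q$. Here $Q^\pi(x,a)$ is the return from taking $a$ and then following $\pi$. In the example of Theorem 3.1 the two sides differ by $1+c$. The slip does not affect the result, and is repaired by evaluating $Q^\pi$ at $\pi(x)$ instead of maximizing.

Finally, the two halves of (2) use separate information, so two familiar refinements need no new argument. If the residual lies between $m$ and $M$, then $2\varepsilon$ can be replaced by $M-m$ in both theorems, as in the bounds of MacQueen (1966) and Porteus (1971). If $\pi$ satisfies only $Q(x,\pi(x))\ge V_Q(x)-\eta$, then the lower estimate for each expectation in (1) drops by $\eta$, and each of the four bounds grows by $\eta/(1-\gamma)$.
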